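\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{\indent Theorem}[section]
\newtheorem{proposition}[theorem]{\indent Proposition}
\newtheorem{lemma}[theorem]{\indent Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{\indent Remark}
\newtheorem{example}[theorem]{\indent Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\pc}{{\diamond}}
\DeclareMathOperator{\Ran}{Ran}

\begin{document}

\title{\bf Open-Loop Equilibria of a Time-Inconsistent Stochastic
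Linear-Quadratic Game: A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract:} Ni, Si and Zhang studied a finite-horizon, discrete-time
stochastic linear-quadratic game between a precommitted player and a
time-consistent player. Their main theorem characterizes the existence of an
open-loop equilibrium by three conditions on Riccati-like equations. Small
examples show that, as printed in the arXiv text, the theorem fails in both
directions. This paper gives a short, self-contained proof of a corrected
theorem. Once a transposition is repaired and one semidefiniteness requirement
is relaxed, the three conditions hold exactly when the associated feedback
control is an equilibrium. They are also necessary for the existence of any
equilibrium if the matrices to be inverted after the initial time are
nonsingular. In general they are not. Replacing the first condition by
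membership of the initial state in a recursively computed affine subspace
yields a necessary and sufficient condition for existence, with no assumption
of definiteness or invertibility.

\medskip
{\bf Key words:} time inconsistency, stochastic linear-quadratic game,
open-loop equilibrium, Riccati-like equation

\section{Introduction}

A control problem is time-inconsistent if a plan that is optimal today may cease
to be optimal tomorrow. This happens when the weights of the cost depend on the
initial time, or when conditional expectations enter the cost nonlinearly.
Strotz \cite{Strotz} described two responses: to commit to the initial plan, or
to look for an equilibrium among one's successive selves. Cui, Li and Shi
\cite{CLS} let the two attitudes interact in a leader-follower game. Ni, Si and
Zhang \cite{NSZ} gave them equal status, and arrived at the linear-quadratic
(LQ) Nash game considered here.

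\subsection{Existing results}

\subsubsection{Stationarity, convexity and Riccati-like equations}

For a single time-consistent player, Ni, Zhang and Krstic \cite{NZK} reduced the
equilibrium property to a stationary condition and a convex condition. They also
expressed the adjoint process through the state when the control is a feedback.
For a single precommitted player, the corresponding reduction can be found in
Song and Liu \cite{SL}. The main result of \cite{NSZ}, Theorem 2.2 there, treats
the two players together. It asserts that an equilibrium exists if and only if
three conditions a), b), c) hold. Condition a) is meant to express stationarity,
and b), c) convexity. We know of no proof other than the one in \cite{NSZ}. All
references to that paper are to the arXiv text; no journal version has been
compared.

\subsubsection{Singular equations}

Under invertibility assumptions, backward recursions solve deterministic
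open-loop LQ games \cite[Chapter 6]{BO} and linear forward-backward stochastic
difference equations \cite{JL}. Singular cases are more delicate. In continuous
time, a Nash equilibrium may exist although the Riccati equations have no
solution \cite{Engwerda}. For deterministic discrete quadratic functionals,
nonnegativity involves range conditions as well as semidefiniteness \cite{BDK}.
In the theory of descriptor systems, singular boundary-value problems are solved
by propagating linear constraints \cite{Luenberger,NWL}.

\subsection{The game}

\subsubsection{Formulation}

Fix $0\le t<N$ and put $\T_t=\{t,\dots,N-1\}$. Let $w_0,\dots,w_{N-1}$ be square
integrable random vectors in $\R^p$. Let $\FF_k=\sigma(w_0,\dots,w_{k-1})$ and
$\E_k=\E[\,\cdot\,|\FF_k]$. We assume that $\E_kw_k=0$ and that
$\Delta_k=\E_k[w_kw_k^T]$ is deterministic. The controls $u_k\in\R^{m_1}$,
$v_k\in\R^{m_2}$ and the initial state $y\in\R^n$ are square integrable;
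$u_k,v_k$ are $\FF_k$-measurable and $y$ is $\FF_t$-measurable. Write
$\bu_k=(u_k,v_k)$, $z_k=(X_k,u_k,v_k)$ for $k<N$, and $z_N=X_N$, all as columns.
The state equation is
\begin{equation}\label{state}
X_{k+1}=\Phi_kz_k,\qquad X_t=y,\qquad
\Phi_k=F^0_k+\sum_{i=1}^pw^i_kF^i_k ,
\end{equation}
where $F^0_k=[A_k~B^1_k~B^2_k]$ and $F^i_k=[C^i_k~D^{1i}_k~D^{2i}_k]$ are
deterministic. A solution $z$ is called a \emph{trajectory}. For $\nu=1,2$, the
cost of player $\nu$ seen from time $s$ is
\begin{equation}\label{cost}
J_\nu(s;z)=\sum_{k=s}^{N}\E_s\Big[z_k^T\Lambda^\nu_{s,k}z_k
+(\E_sz_k)^T\bar\Lambda^\nu_{s,k}\E_sz_k+2(\lambda^\nu_{s,k})^Tz_k\Big].
\end{equation}
The weights are deterministic, and $\Lambda,\bar\Lambda$ are symmetric but may be
indefinite. In the notation of \cite{NSZ},
$\Lambda=\left(\begin{smallmatrix}Q&S^T\\S&R\end{smallmatrix}\right)$,
$\bar\Lambda=\left(\begin{smallmatrix}\bar Q&\bar S^T\\ \bar S&\bar R
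\end{smallmatrix}\right)$ and $\lambda=(q,\rho)$ for $k<N$, while $k=N$ gives the
terminal weights.

\medskip
\textbf{Problem (GLQ).} \emph{Find a pair $(u,v)$ such that no change of the
sequence $u$ lowers $J_1(t;\cdot)$ and, for each $r\in\T_t$, no change of the
single action $v_r$ lowers $J_2(r;\cdot)$.}

\medskip
Such a pair is an \emph{open-loop equilibrium}. Here and below, relations between
random variables are meant almost surely.

\subsubsection{Agents}

We treat the first player and the selves of the second player alike. The set of
\emph{agents} is $\{\pc\}\cup\T_t$. Agent $\pc$ chooses $u$, and has starting
time $s(\pc)=t$ and cost $J^\pc=J_1(t;\cdot)$. Agent $r\in\T_t$ chooses $v_r$,
and has $s(r)=r$ and $J^r=J_2(r;\cdot)$. The weights of agent $a$ are written
$\Lambda^a_k,\bar\Lambda^a_k,\lambda^a_k$, and are set to zero for $k<s(a)$. When
the agent is clear, $s$ means $s(a)$.

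A \emph{variation} of agent $a$ is a trajectory $\zeta$ with initial state $0$,
in which all actions not chosen by $a$ vanish. Its state is denoted by $\alpha$;
note that $\alpha_s=0$. Thus $z$ comes from an equilibrium if and only if
$J^a(z+\zeta)\ge J^a(z)$ for every agent $a$ and every variation $\zeta$ of $a$.

\subsection{Contents and findings}

Theorem 2.2 of \cite{NSZ} cannot be proved as printed, because it is false.
Section \ref{sec-ex} exhibits three separate defects.
\begin{itemize}
\item[1)] One block in the Riccati-like equations is transposed. As a result, the
printed conditions may hold when there is no equilibrium.
\item[2)] Condition b) asks for semidefiniteness of a matrix even at times when
that matrix has no effect on the cost.
\item[3)] Condition a) is not necessary when the matrices to be inverted are
singular.
\end{itemize}
The first two defects have local repairs. Theorem \ref{thm-main} shows that the
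repaired conditions hold exactly when the feedback control of \cite{NSZ} is an
equilibrium. It also recovers the full assertion of \cite{NSZ} when those
matrices are nonsingular after time $t$. The third defect requires a different
condition. Theorem \ref{thm-general} supplies one, and characterizes existence
for all data.

The proofs rest on the two elementary identities of Lemma \ref{lem}, and are
shorter than those of \cite{NSZ} for three reasons. First, one summation by parts
gives the first and second variations of all agents. Second, one formula contains
all the Riccati-like matrices for stationarity, and a single induction, free of
range conditions, verifies it. Third, convexity is tested by perturbing one time
step. This replaces the spectral decompositions, the two auxiliary surjections
and the case analysis with random multipliers in \cite[Proposition 5.2]{NSZ}.

The division into stationarity and convexity, the Riccati-like equations and the
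shift of the control in c) are taken from \cite{NZK,NSZ}. Theorem
\ref{thm-general} applies the idea of propagating constraints
\cite{Luenberger,NWL} to martingale increments. No cited result is used in the
proofs.

\medskip
\textbf{Notation.} $M^\dagger$ is the Moore-Penrose inverse of $M$, and
$M\succeq0$ means positive semidefinite. If the rows of $M$ are partitioned like
$z=(x,u,v)$, then $[M]_x,[M]_u,[M]_v$ are its row blocks. A second subscript
selects a column block, and the subscript $\bu$ stands for $u$ and $v$ together.
We write $\wh\xi=\xi-\E_t\xi$.

\section{Main results}

We first normalize the noise. Write $\Delta_k=L_kL_k^T$, where $L_k$ has
$p_k=\operatorname{rank}\Delta_k$ columns. Then $w_k=L_kL_k^\dagger w_k$. Replace
$w_k$ by $L_k^\dagger w_k$ and $F^j_k$ by $\sum_i(L_k)_{ij}F^i_k$ for $j\ge1$.
This changes neither $\Phi_k$ nor, up to null sets, the filtration. With
$w^0_k=1$ we now have
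\begin{equation}\label{normal}
\Phi_k=\sum_{i=0}^{p_k}w^i_kF^i_k,\qquad
\E_k[w^i_kw^j_k]=\mathbf 1_{\{i=j\}}\quad(0\le i,j\le p_k).
\end{equation}

Given a trajectory $z$, put
$f^a_k=\Lambda^a_kz_k+\bar\Lambda^a_k\E_{s(a)}z_k+\lambda^a_k$. Define the adjoint
process $Y^a$ by
\begin{equation}\label{adjoint}
Y^a_N=f^a_N,\qquad g^a_k=f^a_k+\E_k[\Phi_k^TY^a_{k+1}],\qquad
Y^a_k=[g^a_k]_x,\qquad k\in\T_t .
\end{equation}
By \eqref{normal} and the conditional Cauchy-Schwarz inequality, all these
variables are square integrable. Let $\wt J^a$ be $J^a$ with the linear terms
deleted. The following is Theorem 2.1 of \cite{NSZ}, which needs no correction.

\begin{theorem}\label{thm-var}
A pair $(u,v)$ is an open-loop equilibrium if and only if it satisfies the
stationary conditions
\begin{equation}\label{stat}
[g^\pc_k]_u=0,\qquad [g^k_k]_v=0,\qquad k\in\T_t,
\end{equation}
and the data satisfy the convex conditions
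\begin{equation}\label{convex}
\wt J^a(\zeta)\ge0\quad\text{for every agent $a$ and every variation $\zeta$ of $a$.}
\end{equation}
\end{theorem}

The Riccati-like equations are built from the map
\[
\Gamma_k(P,P')=(F^0_k)^TPF^0_k+\sum_{i=1}^{p_k}(F^i_k)^TP'F^i_k .
\]
(In the original noise, the sum is
$\sum_{i,j}(\Delta_k)_{ij}(F^i_k)^TP'F^j_k$.) Put
$\Lambda^{a,0}_k=\Lambda^{a,1}_k=\Lambda^a_k+\bar\Lambda^a_k$ and
$\Lambda^{a,2}_k=\Lambda^a_k$. Start from $P^{a,c}_N=\Lambda^{a,c}_N$ and
$\sigma^a_N=\lambda^a_N$. For $k=N-1,\dots,t$, $s(a)\le k$ and $c=0,1,2$, define
\begin{gather}
\Theta^{a,c}_k=\Lambda^{a,c}_k+\Gamma_k(P^{a,c}_{k+1},P^{a,2}_{k+1}),\qquad
\theta^a_k=\lambda^a_k+(F^0_k)^T\sigma^a_{k+1},\label{Theta}\\
[\wt H_k~~\wt W_k]=\begin{pmatrix}[\Theta^{\pc,0}_k]_u\\[1mm]
[\Theta^{k,0}_k]_v\end{pmatrix},\qquad
[H_k~~W_k]=\begin{pmatrix}[\Theta^{\pc,2}_k]_u\\[1mm]
[\Theta^{k,1}_k]_v\end{pmatrix},\qquad
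h_k=\begin{pmatrix}[\theta^\pc_k]_u\\[1mm] [\theta^k_k]_v\end{pmatrix},
\label{HW}\\
K^0_k=\wt W_k^\dagger\wt H_k,\qquad K^1_k=K^2_k=W_k^\dagger H_k,\qquad
\kappa_k=\wt W_k^\dagger h_k,\label{K}\\
P^{a,c}_k=[\Theta^{a,c}_k]_{xx}-[\Theta^{a,c}_k]_{x\bu}K^c_k,\qquad
\sigma^a_k=[\theta^a_k]_x-[\Theta^{a,0}_k]_{x\bu}\kappa_k .\label{P}
\end{gather}
Here $H_k,\wt H_k$ have $n$ columns and $W_k,\wt W_k$ are square. Let $(u^*,v^*)$
and $X^*$ be generated by \eqref{state} and the feedback law
\begin{equation}\label{feedback}
\bu_k=-\wt W_k^\dagger(\wt H_k\E_tX_k+h_k)-W_k^\dagger H_k\wh X_k,\qquad k\in\T_t .
\end{equation}

A second, symmetric recursion describes convexity. Start from
$U^a_N=\Lambda^a_N$ and $\cU^a_N=\Lambda^a_N+\bar\Lambda^a_N$. For $s(a)\le k<N$
define
\begin{equation}\label{U}
\begin{gathered}
\Xi^a_k=\Lambda^a_k+\Gamma_k(U^a_{k+1},U^a_{k+1}),\qquad
\wt\Xi^a_k=\Lambda^a_k+\bar\Lambda^a_k+\Gamma_k(\cU^a_{k+1},U^a_{k+1}),\\
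O_k=[\Xi^\pc_k]_{uu},\quad M_k=[\Xi^\pc_k]_{ux},\quad
\cO_k=[\wt\Xi^\pc_k]_{uu},\quad \cM_k=[\wt\Xi^\pc_k]_{ux},\quad
\mathbb O_k=[\wt\Xi^k_k]_{vv},\\
U^\pc_k=[\Xi^\pc_k]_{xx}-M_k^TO_k^\dagger M_k,\qquad
\cU^\pc_k=[\wt\Xi^\pc_k]_{xx}-\cM_k^T\cO_k^\dagger\cM_k,\\
U^r_k=[\Xi^r_k]_{xx},\qquad \cU^r_k=[\wt\Xi^r_k]_{xx}\qquad(r\in\T_t).
\end{gathered}
\end{equation}

\begin{theorem}\label{thm-main}
Fix $(t,y)$. Assertions {\rm i)} and {\rm ii)} below are equivalent.
\begin{itemize}
\item[\rm i)] The pair $(u^*,v^*)$ is an open-loop equilibrium.
\item[\rm ii)] For every $k\in\T_t$:
\begin{itemize}
\item[\rm a)] $\wt H_k\E_tX^*_k+h_k\in\Ran\wt W_k$ and $H_k\wh X^*_k\in\Ran W_k$.
\item[\rm b)] $\cO_k\succeq0$ and $\mathbb O_k\succeq0$. Moreover $O_k\succeq0$
if $\Delta_j\ne0$ for some $t\le j<k$.
\item[\rm c)] $M_k\wh\alpha_k\in\Ran O_k$ and $\cM_k\E_t\alpha_k\in\Ran\cO_k$ for
every adapted square integrable sequence $e$ in $\R^{m_1}$, where
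$(\alpha,\eta,0)$ is the variation of agent $\pc$ determined by
\begin{equation}\label{shift}
\eta_\ell=e_\ell-O_\ell^\dagger M_\ell\wh\alpha_\ell
-\cO_\ell^\dagger\cM_\ell\E_t\alpha_\ell,\qquad \ell\in\T_t .
\end{equation}
\end{itemize}
\end{itemize}
If $W_k$ and $\wt W_k$ are nonsingular for $t<k<N$, both are equivalent to
\begin{itemize}
\item[\rm iii)] Problem (GLQ) has an open-loop equilibrium.
\end{itemize}
If $\wt W_t$ is nonsingular as well, there is at most one equilibrium.
\end{theorem}

\begin{remark}\label{rem}
The matrices above correspond to those of
\cite[(2.9), (2.10), (2.14), (2.15)]{NSZ} as follows; $P^{\pc,1}$ plays no role.
\[
\begin{array}{c|ccccccc|cccc}
\text{here}&P^{\pc,2}&P^{\pc,0}&\sigma^\pc&P^{r,2}&P^{r,1}&P^{r,0}&\sigma^r
&U^\pc&\cU^\pc&U^r&\cU^r\\ \hline
\text{there}&P_t&\mathcal P_t&\sigma_t&T_r&\mathcal T_r&\mathcal T_r+\wt T_r&\xi_r
&U_t&\cU_t&V_r&\mathcal V_r
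\end{array}
\]
The printed theorem differs from Theorem \ref{thm-main} in three ways. It has
$([\Theta]_{\bu x})^T$ in place of $[\Theta]_{x\bu}$ in \eqref{P}, which is
harmless when the $P^{a,c}_k$ are symmetric, for instance when $n=1$. It requires
$O_k\succeq0$ for all $k$. And it asserts iii)$\Rightarrow$ii) without
nonsingularity. The sufficient conditions in Theorems 2.4 and 2.5 of \cite{NSZ}
imply a), b), c), so those two results hold once \eqref{P} is used.
\end{remark}

In the singular case the adjoint variables need not be functions of the state,
and we replace matrices by subspaces. Let $\pi=(\pi^a)$ denote a family of vectors
in $\R^n$ indexed by the agents. For $t\le j\le k\le N$ put
\[
\varphi^a_{j,k}(z)=\Lambda^a_kz+\mathbf 1_{\{j\le s(a)\}}\bar\Lambda^a_kz
+\mathbf 1_{\{j=t\}}\lambda^a_k .
\]
Let $\cL_{j,N}=\{(x,\pi):\pi^a=\varphi^a_{j,N}(x)\text{ for all }a\}$. For
$j\le k<N$, let $\cL_{j,k}$ consist of the pairs $(x,\pi)$ that have a
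\emph{witness} $(\bu,\pi_0,\dots,\pi_{p_k})$. This means that, with $z=(x,\bu)$
and $\gamma^a=\varphi^a_{j,k}(z)+\sum_{i=0}^{p_k}(F^i_k)^T\pi^a_i$,
\begin{gather}
(F^0_kz,\pi_0)\in\cL_{j,k+1},\qquad
(F^i_kz,\pi_i)\in\cL_{k+1,k+1}\quad(1\le i\le p_k),\label{R1}\\
[\gamma^a]_x=\pi^a\ \text{ for all }a,\qquad [\gamma^\pc]_u=0,\qquad
[\gamma^k]_v=0 .\label{R2}
\end{gather}
Each $\cL_{j,k}$ is a deterministic subset of $\R^{n(N-t+2)}$, computable by
Gaussian elimination. It is a linear subspace if $j>t$, and a possibly empty
affine subspace if $j=t$. Let $\mathcal D$ be the set of $x$ such that
$(x,\pi)\in\cL_{t,t}$ for some $\pi$.

\begin{theorem}\label{thm-general}
Fix $(t,y)$. Problem (GLQ) has an open-loop equilibrium if and only if
$y\in\mathcal D$ and conditions {\rm b), c)} of Theorem \ref{thm-main} hold for
every $k\in\T_t$.
\end{theorem}

\section{Examples}\label{sec-ex}

In all three examples $t=0$ and $F^i_k=0$ for $i\ge1$. Weights that are not
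displayed are zero.

\begin{example}[The printed conditions are not sufficient]
Let $N=3$, $X_k=(X_k',X_k'')\in\R^2$, $y=(1,0)$, and
\[
X_{k+1}=(v_k,\;X_k''+u_k),\qquad
J^\pc=\E[2v_2X_2''+u_1^2+u_2^2],\qquad J^r=(v_r-X_r')^2 .
\]
In an equilibrium $v_k=X_k'=1$ for all $k$. Then
$J^\pc=2u_0+\E[2u_1+u_1^2+u_2^2]$, which is unbounded below in $u_0$. So there is
no equilibrium.

Now run the printed recursion. Nothing depends on $c$, so we drop this index.
Also $h_k=0$, and $P^r_k=0$ for $k>r$. With the unit vectors
$\mathbf e_1,\mathbf e_2$ we have $A=\mathbf e_2\mathbf e_2^T$, $B^1=\mathbf e_2$
and $B^2=\mathbf e_1$. The last stage gives $W_2=I$ and
$P^\pc_2=\mathbf e_2\mathbf e_1^T$. Since $P_2^\pc A=0$, the blocks
$[\Theta^\pc_1]_{xx}$ and $[\Theta^\pc_1]_{\bu x}$ vanish. The printed recursion
therefore gives $P^\pc_1=0$, and
\[
W_1=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad
W_0=\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad
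H_0y=\begin{pmatrix}0\\-1\end{pmatrix}.
\]
So the printed a) holds. The printed b) and c) hold too, because $M_k=\cM_k=0$,
$O_k=\cO_k\in\{0,1\}$ and $\mathbb O_k=1$. By contrast, \eqref{P} gives
$P^\pc_1=\mathbf e_2\mathbf e_1^T$ and
$W_0=\left(\begin{smallmatrix}0&1\\0&1\end{smallmatrix}\right)$, and then a)
fails, as it should.
\end{example}

\begin{example}[The printed condition b) is not necessary]
Let $N=1$, $J^\pc=\E[-u_0^2+2(\E u_0)^2]$ and $J^0=v_0^2$, with scalar controls.
As $u_0$ is deterministic, $J^\pc=u_0^2$. Hence $(0,0)$ is an equilibrium,
although $O_0=-1$.
\end{example}

\begin{example}[Condition a) is not necessary]\label{ex-a}
Let $N=2$, $n=1$, $y=1$, and
\[
X_{k+1}=X_k+u_k-v_k,\qquad
J^\pc=\E[(X_1-v_1)^2+(u_1-v_1)^2],\qquad J^r=(u_r-v_r)^2 .
\]
Each cost is nonnegative and strictly convex in its agent's own control. The
choice $u_0=v_0=0$, $u_1=v_1=1$ makes all costs zero, so it is an equilibrium.
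Since $n=1$, the printed recursion agrees with \eqref{P}. It gives $\wt H_1=0$,
$h_1=h_0=0$, $P^{\pc,0}_1=1$, $P^{0,0}_1=0$ and
\[
\wt W_1=\wt W_0=\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad
\wt H_0y=\begin{pmatrix}1\\0\end{pmatrix}\notin\Ran\wt W_0 .
\]
Thus a) fails. On the other hand $\mathcal D=\R$, in agreement with Theorem
\ref{thm-general}.
\end{example}

Example \ref{ex-a} locates the gap in \cite[Proposition 5.1]{NSZ}. The proof there
replaces the last action of a given equilibrium by the Moore-Penrose solution of
the last stationary condition. In a game this replacement can change the adjoint
processes, and so destroy stationarity at earlier times. In the example every
$u_1=v_1$ solves the last stage, but time $0$ forces $v_1=1$, whereas the
Moore-Penrose solution is $0$.

\section{Proofs}

For an agent with starting time $s$, put
\[
\Pi_0=\E_t,\qquad \Pi_1=\E_s-\E_t,\qquad \Pi_2=I-\E_s .
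\]
These projections sum to $I$, and
$f^a_k=\sum_c\Lambda^{a,c}_k\Pi_cz_k+\lambda^a_k$.

\begin{lemma}\label{lem}
For a trajectory $z$, a time $s\le k<N$ and any matrices $P^0,P^1,P^2$,
\begin{equation}\label{step}
\E_k\Big[\Phi_k^T\sum_cP^c\,\Pi_cX_{k+1}\Big]
=\sum_c\Gamma_k(P^c,P^2)\,\Pi_cz_k .
\end{equation}
For a variation $\zeta$ of the agent and any adapted square integrable sequence $Y$,
\begin{equation}\label{parts}
\E_s[\alpha_N^TY_N]=\sum_{k=s}^{N-1}\E_s\Big[\zeta_k^T\,\E_k[\Phi_k^TY_{k+1}]
-\alpha_k^TY_k\Big].
\end{equation}
\end{lemma}

\begin{proof}
We have $\Pi_cX_{k+1}=F^0_k\Pi_cz_k$ for $c=0,1$, and
$\Pi_2X_{k+1}=F^0_k\Pi_2z_k+\sum_{i\ge1}w^i_kF^i_kz_k$. Now \eqref{step} follows
from \eqref{normal} and $z_k=\sum_c\Pi_cz_k$. The $k$-th term in \eqref{parts}
equals $\E_s[\alpha_{k+1}^TY_{k+1}-\alpha_k^TY_k]$, and $\alpha_s=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm-var}}

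Let $\zeta=(\alpha,\eta,\nu)$ be a variation of agent $a$. Expand the cost, and
apply \eqref{parts} with $Y=Y^a$ to the terminal term. Since $Y^a_k=[g^a_k]_x$,
\begin{align*}
J^a(z+\varepsilon\zeta)-J^a(z)
&=2\varepsilon\sum_{k=s}^{N}\E_s[\zeta_k^Tf^a_k]+\varepsilon^2\wt J^a(\zeta)\\
&=2\varepsilon\sum_{k=s}^{N-1}\E_s\big[\eta_k^T[g^a_k]_u+\nu_k^T[g^a_k]_v\big]
+\varepsilon^2\wt J^a(\zeta).
\end{align*}
This is nonnegative for all real $\varepsilon$ (equivalently, all rational
$\varepsilon$) if and only if the last sum is zero and $\wt J^a(\zeta)\ge0$.
Condition \eqref{stat} makes that sum zero for all variations. Conversely, the
choices $\eta_k=[g^\pc_k]_u$ for agent $\pc$ and $\nu_r=[g^r_r]_v$ for agent $r$
give \eqref{stat}. \hfill$\square$

\subsection{Proof of Theorem \ref{thm-main}}

\begin{proposition}\label{prop-stat}
Let $k\in\T_t$, and let a trajectory obey \eqref{feedback} at all times after $k$.
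Then
\begin{equation}\label{residual}
\begin{pmatrix}[g^\pc_k]_u\\[1mm] [g^k_k]_v\end{pmatrix}
=\big(\wt H_k\E_tX_k+\wt W_k\E_t\bu_k+h_k\big)
+\big(H_k\wh X_k+W_k\wh\bu_k\big).
\end{equation}
\end{proposition}

\begin{proof}
Let $a\in\{\pc,k\}$. We show by backward induction that
\begin{equation}\label{Y}
Y^a_\ell=\sum_cP^{a,c}_\ell\,\Pi_cX_\ell+\sigma^a_\ell,\qquad k<\ell\le N .
\end{equation}
This holds for $\ell=N$. If it holds for $\ell+1$, where $\ell\ge k$, then
\eqref{adjoint} and \eqref{step} give
\begin{equation}\label{g}
g^a_\ell=\sum_c\Theta^{a,c}_\ell\,\Pi_cz_\ell+\theta^a_\ell .
\end{equation}
For $\ell>k$, the feedback law gives
$\Pi_c\bu_\ell=-K^c_\ell\Pi_cX_\ell-\mathbf 1_{\{c=0\}}\kappa_\ell$. By
\eqref{P}, the $x$-block of \eqref{g} is then \eqref{Y}. Finally take $\ell=k$ in
\eqref{g}. The pair $(\Pi_1z_k,\Pi_2z_k)$ equals $(0,\wh z_k)$ for $a=\pc$ and
$(\wh z_k,0)$ for $a=k$. So \eqref{HW} gives \eqref{residual}.
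\end{proof}

\begin{proposition}\label{prop-convex}
The convex conditions \eqref{convex} hold if and only if {\rm b)} and {\rm c)}
hold for all $k\in\T_t$.
\end{proposition}

\begin{proof}
Let $\zeta$ be a variation of $a$, and put
$Y_k=U^a_k\Pi_2\alpha_k+\cU^a_k\E_s\alpha_k$. Then $\E_s[\alpha_N^TY_N]$ is the
terminal term of $\wt J^a(\zeta)$. Apply \eqref{parts} and \eqref{step}. Products
of an $\FF_s$-measurable factor with a factor $\Pi_2(\cdot)$ vanish under $\E_s$,
so
\begin{equation}\label{second}
\begin{aligned}
\wt J^a(\zeta)=\sum_{k=s}^{N-1}\E_s\Big[
&(\Pi_2\zeta_k)^T\Xi^a_k\Pi_2\zeta_k-(\Pi_2\alpha_k)^TU^a_k\Pi_2\alpha_k\\
&+(\E_s\zeta_k)^T\wt\Xi^a_k\E_s\zeta_k-(\E_s\alpha_k)^T\cU^a_k\E_s\alpha_k\Big].
\end{aligned}
\end{equation}
Let $a=r\in\T_t$. Then $\zeta_k=(\alpha_k,0,0)$ for $k>r$, and these terms vanish
by \eqref{U}. As $\zeta_r=(0,0,\nu_r)$ is $\FF_r$-measurable,
$\wt J^r(\zeta)=\nu_r^T\mathbb O_r\nu_r$. So convexity for agent $r$ means
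$\mathbb O_r\succeq0$.

Let $a=\pc$. Every variation $(\alpha,\eta,0)$ has the form \eqref{shift}, because
that equation can be solved for $e$. For symmetric $O$ and
$\eta=e-O^\dagger M\alpha$ one has
\[
\alpha^TM^TO^\dagger M\alpha+2\eta^TM\alpha+\eta^TO\eta
=e^TOe+2e^T(I-OO^\dagger)M\alpha .
\]
Applied to the two lines of \eqref{second}, this gives
\begin{gather}
\wt J^\pc(\zeta)=\sum_{k=t}^{N-1}\E_t\Big[\wh e_k^{\,T}O_k\wh e_k
+(\E_te_k)^T\cO_k\E_te_k+2e_k^T\beta_k\Big],\label{square}\\
\beta_k=(I-O_kO_k^\dagger)M_k\wh\alpha_k
+(I-\cO_k\cO_k^\dagger)\cM_k\E_t\alpha_k .\notag
\end{gather}
The two summands of $\beta_k$ are $\wh\beta_k$ and $\E_t\beta_k$. Hence c) says
that $\beta_k=0$ for every $e$. Also, if $\Delta_j=0$ for all $t\le j<k$, then
$\FF_k=\FF_t$ up to null sets and $\wh e_k=0$. So b) and c) make \eqref{square}
nonnegative.

Conversely, let \eqref{square} be nonnegative for all $e$. Note that $\beta_k$
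depends linearly on $e_t,\dots,e_{k-1}$ and on nothing else. If $e$ vanishes
except at time $k$, only the two quadratic terms of index $k$ remain. Taking
$e_k=b$, a constant vector, gives $\cO_k\succeq0$. If $\Delta_j\neq0$ with
$t\le j<k$, taking $e_k=w^1_jb$ gives $O_k\succeq0$. This proves b).

Now let $e$ and $k$ be arbitrary. Keep $e_t,\dots,e_{k-1}$, replace $e_k$ by
$-\mu\beta_k$, and set the later terms to zero. Since $O_k\wh\beta_k=0$ and
$\cO_k\E_t\beta_k=0$, the expectation of \eqref{square} is $C-2\mu\E|\beta_k|^2$,
with $C$ independent of $\mu$. Letting $\mu\to\infty$ gives $\beta_k=0$, which is
c).
\end{proof}

\textbf{Proof of Theorem \ref{thm-main}.} Along $(u^*,v^*)$, formula
\eqref{residual} holds for every $k$, and its right side is
\[
(I-\wt W_k\wt W_k^\dagger)(\wt H_k\E_tX^*_k+h_k)+(I-W_kW_k^\dagger)H_k\wh X^*_k .
\]
The first term is $\FF_t$-measurable, and $\E_t$ annihilates the second. So the
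sum vanishes if and only if both terms do. Thus $(u^*,v^*)$ satisfies
\eqref{stat} if and only if a) holds. Theorem \ref{thm-var} and Proposition
\ref{prop-convex} now give i)$\Leftrightarrow$ii). Clearly i) implies iii).

Assume the nonsingularity hypothesis, and take any equilibrium. Then b) and c)
hold. If the equilibrium obeys \eqref{feedback} after a time $k$, both brackets in
\eqref{residual} vanish. For $k>t$ this forces \eqref{feedback} at time $k$. By
backward induction we reach $k=t$, where
\[
\wt H_ty+h_t=-\wt W_t\bu_t .
\]
Since $\wh X^*_t=0$, condition a) holds at time $t$. At later times it holds by
nonsingularity. So iii) implies ii). If $\wt W_t$ is nonsingular, then
\eqref{feedback} holds at time $t$ too, and the equilibrium is $(u^*,v^*)$.
\hfill$\square$

\subsection{Proof of Theorem \ref{thm-general}}

By Theorem \ref{thm-var} and Proposition \ref{prop-convex}, it suffices to show
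that \eqref{stat} has a solution if and only if $y\in\mathcal D$. Put $d_t=\E_t$
and $d_j=\E_j-\E_{j-1}$ for $j>t$. An $\FF_k$-measurable variable $\xi$ equals
$\sum_{j=t}^kd_j\xi$. Since $d_j\E_s=\mathbf 1_{\{j\le s\}}d_j$, we have
$d_jf^a_k=\varphi^a_{j,k}(d_jz_k)$. Hence
\begin{equation}\label{dg}
d_jg^a_k=\varphi^a_{j,k}(d_jz_k)
+\sum_{i=0}^{p_k}(F^i_k)^Td_j\E_k[w^i_kY^a_{k+1}],\qquad t\le j\le k<N .
\end{equation}
Write $Y_k=(Y^a_k)_a$. Both directions rest on the property
\begin{equation}\label{inv}
d_j(X_k,Y_k)\in\cL_{j,k}\qquad\text{for all }t\le j\le k .
\end{equation}
For $k=N$, this property is equivalent to the terminal conditions $Y^a_N=f^a_N$.

\emph{Necessity.} Let \eqref{stat} hold, and suppose that \eqref{inv} holds at
$k+1$. We claim that $\bu=d_j\bu_k$ and $\pi_i=d_j\E_k[w^i_kY_{k+1}]$ form a
witness for $d_j(X_k,Y_k)$. By \eqref{dg} we have $\gamma^a=d_jg^a_k$, so
\eqref{R2} follows from \eqref{adjoint} and \eqref{stat}. By \eqref{normal},
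\[
(F^i_kd_jz_k,\pi_i)=d_j\E_k\big[w^i_k(X_{k+1},Y_{k+1})\big].
\]
For $i=0$ the right side is $d_j(X_{k+1},Y_{k+1})\in\cL_{j,k+1}$. For $i\ge1$ it
is unchanged if $(X_{k+1},Y_{k+1})$ is replaced by $d_{k+1}(X_{k+1},Y_{k+1})$, so
it lies in the linear space $\cL_{k+1,k+1}$. This is \eqref{R1}. By backward
induction $(y,Y_t)\in\cL_{t,t}$, and $y\in\mathcal D$.

\emph{Sufficiency.} A surjective linear map between finite-dimensional spaces has
a linear right inverse, and the same holds for affine maps. So we may choose
witnesses that depend affinely on $(x,\pi)\in\cL_{j,k}$, and linearly when $j>t$.
Likewise, if $y\in\mathcal D$, we may choose $Y_t$ as an affine function of $y$
with $(y,Y_t)\in\cL_{t,t}$.

Suppose that $(X_k,Y_k)$ has been constructed, is $\FF_k$-measurable and square
integrable, and satisfies \eqref{inv}. Let $\omega_j$ be the chosen witness for
$d_j(X_k,Y_k)$, and define
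\[
(\bu_k,\pi_0,\dots,\pi_{p_k})=\sum_{j=t}^k\omega_j,\qquad
X_{k+1}=\Phi_kz_k,\qquad Y_{k+1}=\sum_{i=0}^{p_k}w^i_k\pi_i .
\]
These variables are adapted and square integrable. By the choice of witnesses,
$d_j\omega_j=\omega_j$, so $d_j(\bu_k,\pi_0,\dots,\pi_{p_k})=\omega_j$. Also
$\E_k[w^i_kY_{k+1}]=\pi_i$. Form $g^a_k$ from $Y_{k+1}$ as in \eqref{adjoint}. By
\eqref{dg}, the vector $\gamma^a$ belonging to $\omega_j$ is $d_jg^a_k$. Summing
\eqref{R2} over $j$ gives $Y^a_k=[g^a_k]_x$ and \eqref{stat} at time $k$. By
\eqref{R1},
\begin{align*}
d_j(X_{k+1},Y_{k+1})&=(F^0_kd_jz_k,\,d_j\pi_0)\in\cL_{j,k+1}\qquad(t\le j\le k),\\
d_{k+1}(X_{k+1},Y_{k+1})&=\sum_{i=1}^{p_k}\sum_{j=t}^kw^i_k\,
(F^i_kd_jz_k,\,d_j\pi_i)\in\cL_{k+1,k+1}.
\end{align*}
So \eqref{inv} holds at $k+1$. On reaching $N$ we obtain the terminal conditions.
Hence $Y$ is the adjoint process of the control just constructed, and that control
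satisfies \eqref{stat}. \hfill$\square$

\section{Conclusion}

After two local corrections, the three conditions of Ni, Si and Zhang
characterize when their feedback control is an equilibrium. They characterize the
existence of an equilibrium when $W_k$ and $\wt W_k$ are nonsingular after the
initial time. In the singular case an equilibrium may need an action other than
the Moore-Penrose one, and existence is decided by the subspace $\mathcal D$
together with the same two convexity conditions. The portfolio application and the
numerical results of \cite{NSZ} have not been re-examined here.

\end{document}
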